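# Nonparametric reconstruction of a multifractal function known up to a change of variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Hölder continuous function $f$ on the $d$-dimensional torus is given, and $f\circ\phi$ is observed in Gaussian white noise of level $\varepsilon$. The diffeomorphism $\phi$ is unknown and close to the identity in $C^\beta$, $\beta\ge1$. We ask whether so much prior information improves the exponent of Gloter and Hoffmann, which is minimax over a whole Besov domain. For $\beta=1$ and $L^\pi$-loss with $\pi\ge2$, we prove that it never does, whatever $f$. For each $1\le\pi<2$ we construct a counterexample.

We then solve the problem for $\beta>1$, when the critical smoothness of the domain is at most $1$ and $\pi$ lies in the range $\pi\ge p_c+2$ of their spectral formula. For quasi-all $f$ in the domain, with singularity spectrum $d(H)$, the optimal power of $\varepsilon$ is $2v_\beta$, where

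$$v_\beta=\min_H\ \min_{0\le D\le d(H)}\ \frac{H+(d-D)/\pi}{2H+d-(D-d/\beta)_+}.$$

This exceeds their exponent if and only if $\beta>d/D^\star$, where $D^\star$ is the Hausdorff dimension of the singularities that govern their rate.

*Keywords:* multifractal analysis; Frisch–Parisi conjecture; deformable template; minimax lower bound.

*Mathematical Subject Classification:* 62G05; 62G20; 28A80.

# 1 Introduction

Let $g$ be a real function on $\mathbb T=\mathbb R^d/\mathbb Z^d$, observed through

$$Y_\varepsilon=g+\varepsilon\dot W.\tag{1.1}$$

The data are the variables $Y_\varepsilon(\Psi)=\langle g,\Psi\rangle+\varepsilon\xi(\Psi)$, $\Psi\in L^2(\mathbb T)$, where $\xi$ is an isonormal Gaussian process. Errors are measured in $L^\pi$, and $\varepsilon\to0$.

Gloter and Hoffmann [7] found the minimax rate over classes of multifractal signals with singularity spectrum $d(H)$. For $\pi$ large enough, it equals $\varepsilon^{2v^\star}$ up to logarithms, with

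$$v^\star=\min_H\frac{H+(d-d(H))/\pi}{2H+d}.\tag{1.2}$$

Their classes are large, and their hard instances are obtained by adding wavelets of a single resolution level to a fixed function. The singularities of that function play no part in the lower bound. One may therefore hope to beat (1.2) when the singularities are known and only their positions are uncertain. This paper measures how much can be gained.

## 1.1 Multifractal analysis and changes of variables

Write $h_f(x)$ for the pointwise Hölder exponent of $f$, and $d_f(H)$ for the Hausdorff dimension of $\{h_f=H\}$, with $\dim\emptyset=-\infty$. If $\phi$ is a smooth diffeomorphism, then $h_{f\circ\phi}=h_f\circ\phi$, so that $d_{f\circ\phi}=d_f$. The spectrum is thus a property of the *orbit* of $f$ under changes of variables.

We take such an orbit as the parameter set. In (1.1) we assume that

$$g=f\circ\phi,\qquad f\text{ known},\qquad\|\phi-\mathrm{id}\|_{C^\beta}\le\eta,$$

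where $\eta$ is fixed and may be arbitrarily small. All candidate signals have the same values and the same singularities, slightly displaced.

## 1.2 Earlier work

A lower bound can be attached to an individual function by shrinking its coefficients in a fixed basis or by changing their signs. This is the hyperrectangle method [4], which is closely tied to the ideal risk of Donoho and Johnstone [3]. These operations depend on the basis and alter the shape of the signal. Fraysse [5, 6] showed that classical procedures, thresholding among them, converge no faster than the minimax rate on prevalent functions and under the multifractal formalism. Her results concern given procedures, whereas our lower bounds hold for all estimators, including those that know $f$. The idea of competing with a statistician who knows the truth up to a group action is borrowed from the estimation of discrete distributions [13, 16], where the group consists of relabellings.

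Our signals are also composite functions. Juditsky, Lepski and Tsybakov [11] treat compositions of Hölder functions with a scalar inner function, in sup-norm. Baraud and Birgé [1] and Schmidt-Hieber [14] treat quadratic loss. In [1, 14], an error on the inner function is propagated through the uniform modulus of continuity of the outer one. This gives the exponent $\beta H/(2\beta H+d)$, which is the monofractal case of our formula for $\pi=2$. A uniform modulus does not record the size of the singular sets, and that size is decisive here.

## 1.3 Organisation and results of the paper

Section 2 introduces Besov domains and orbits, and Section 3 states the results for $\pi\ge2$. Theorem 3.1 bounds the minimax risk on any orbit from below by a local structure function of $f$. For Hölder $f$, the bound is sharp up to logarithms if $\beta=1$ or $\pi=2$. Theorem 3.2 deduces that, for $\beta=1$, no Hölder function has an orbit with a better exponent than its whole Besov domain.

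Theorems 3.4 and 3.5 give matching bounds for every $\beta$, for the worst function and for quasi-all functions of a Besov domain of critical smoothness at most $1$. Theorem 3.7 expresses the exponent through the spectrum when $\pi\ge p_c+2$.

The formula has a simple informal reading. Suppose that $f$ has $\ell^{-D}$ features of width $\ell$ and height $\ell^H$. A $C^\beta$ map that displaces one of them by $\ell$ drags along a region of diameter $\ell^{1/\beta}$. If $D\le d/\beta$, the features can be spread out and moved independently. Otherwise they move in groups of $\ell^{-(D-d/\beta)}$, and a group is easier to locate than a single feature.

Section 4 contains examples, including the counterexample for $\pi<2$. The main proofs are in Section 5, and the remaining computations are in an appendix (Section 6).

# 2 Multifractal formalism and orbits

## 2.1 Besov domains and function classes

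Functions on $\mathbb T$ are identified with periodic functions on $\mathbb R^d$. We fix a periodised tensor-product Daubechies basis $(\psi_\lambda)$ of class at least $C^2$ [2]. The indices of level $j\ge0$ form a set $\Lambda_j$ of cardinality $(2^d-1)2^{jd}$, and $\lambda\in\Lambda_j$ is located at $x_\lambda\in2^{-j}\mathbb Z^d\cap[0,1)^d$. Level $-1$ consists of the constant function. With $f_\lambda=\langle f,\psi_\lambda\rangle$ and $0<p\le\infty$, put

$$\|f\|_{B^\sigma_{p,\infty}}=\Big|\int_{\mathbb T}f\Big|+\sup_{j\ge0}2^{j(\sigma+d/2-d/p)}\|(f_\lambda)\|_{\ell^p(\Lambda_j)}.$$

The scaling function of $f$ is $s_f(1/p)=\sup\{\sigma:f\in B^\sigma_{p,\infty}\}$.

**Definition 2.1.** *A function $s:[0,\infty)\to\mathbb R$ is admissible if it is concave, nondecreasing and $d$-Lipschitz, with $s(0)>0$. Its Besov domain, and the ball of radius $r$ in it, are*

$$\mathcal M(s)=\{f:s_f\ge s\},\qquad\mathcal M(s,r)=\Big\{f:\sup_p\|f\|_{B^{s(1/p)}_{p,\infty}}\le r\Big\}.$$

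If $f$ is Hölder continuous and $s_f$ is finite, then $s_f$ is admissible [7, Lemma 2.2]. The quasi-norms of $B^{s(1/p)-1/n}_{p,\infty}$, for $n\ge1$ and rational $1/p\ge0$, make $\mathcal M(s)$ a complete metrisable space. *Quasi-all* means all elements of a dense $G_\delta$ subset.

The fundamental equation of [7] is

$$s(1/p)=\frac d2\Big(\frac\pi p-1\Big).\tag{2.1}$$

It has a solution $p^\star$ when $s'(\infty)<d\pi/2$, and so always when $\pi>2$. The solution is unique, and the left side of (2.1) is at least the right side exactly when $p\ge p^\star$. With $s'$ denoting the left derivative, we set

$$s^\star=s(1/p^\star),\qquad v^\star=\frac{s^\star}{2s^\star+d},\qquad D^\star=d-s'(1/p^\star).$$

Note that $p^\star=\pi(1-2v^\star)$. We call $s^\star$ the *critical smoothness*. By [7, Theorems 3.4 and 3.5], the minimax rate over $\mathcal M(s,r)$ is $\varepsilon^{2v^\star}$ up to logarithms.

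## 2.2 Besov domains and multifractal functions

Suppose that $s'(\infty)<d$, and define $p_c>0$ by $s(1/p_c)=d/p_c$. Put

$$d(H)=\inf_{p\ge p_c}\{pH-ps(1/p)+d\}.\tag{2.2}$$

The following results of Jaffard, for which the wavelets are taken sufficiently regular, are used only in Theorem 3.7.

**Proposition 2.2** ([8, 9]; see also [7, Proposition 2.5 and Remark 3.11]). *Every $f\in\mathcal M(s)$ satisfies $d_f(H)\le d(H)$ for all $H$. For quasi-all $f\in\mathcal M(s)$, the spectrum is supported on $[s(0),d/p_c]$ and equals $d(H)$ there.*

## 2.3 Orbits

Fix $0<\eta\le1/4$ and $\beta\ge1$, and let $m=\lceil\beta\rceil-1$. The norm $\|u\|_{C^\beta}$ is the maximum of the $\|\nabla^ku\|_\infty$, $k\le m$, and of the $(\beta-m)$-Hölder seminorm of $\nabla^mu$. Define

$$\Phi_\beta=\{\mathrm{id}+u:\ u\in C^\infty(\mathbb T,\mathbb R^d),\ \|u\|_{C^\beta}\le\eta\}.$$

Since $\|\nabla u\|_\infty\le1/4$, each $\phi\in\Phi_\beta$ is a smooth diffeomorphism, and both $\phi$ and $\phi^{-1}$ are $2$-Lipschitz.

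**Definition 2.3.** *The minimax risk on the orbit of $f$, and its exponent, are*

$$R_\varepsilon(f)=\inf_{\widehat g}\sup_{\phi\in\Phi_\beta}\mathbb E\big[\|\widehat g-f\circ\phi\|_\pi^\pi\big]^{1/\pi},\qquad\kappa_\beta(f)=\liminf_{\varepsilon\to0}\frac{\log R_\varepsilon(f)}{2\log\varepsilon},$$

*where the estimator $\widehat g$ may depend on $f$.*

Thus $\kappa_\beta(f)$ is the supremum of the $v$ such that $R_\varepsilon(f)=O(\varepsilon^{2v})$.

# 3 Main results

Throughout this section, $2\le\pi<\infty$.

## 3.1 Bounds for an individual function

We use the local structure function

$$e_f(x,h,\delta)=\sup_{|z|\le\delta}\Big(\int_{B(x,h)}|f(y+z)-f(y)|^2\,dy\Big)^{1/2},$$

and its truncation at the noise level,

$$\Omega_\varepsilon(f)=\sup_{0<h\le1}h^{-d/2}\big\|e_f(\cdot,h,h^\beta)\wedge\varepsilon\big\|_\pi.$$

**Theorem 3.1.**

(i) *For every continuous $f$, every $\beta\ge1$ and every $\varepsilon>0$,*
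$$R_\varepsilon(f)\ge c\,\Omega_\varepsilon(f),$$
*where $c>0$ depends only on $d,\beta,\eta,\pi$.*

(ii) *If $f$ is Hölder continuous, and if $\beta=1$ or $\pi=2$, then for small $\varepsilon$*
$$R_\varepsilon(f)\le C(\log\tfrac1\varepsilon)^C\big(\Omega_\varepsilon(f)+\varepsilon\big).$$
*For $\beta=1$, this bound is achieved by a hard threshold estimator that does not depend on $f$.*

For $\beta=1$, knowing $f$ is therefore worth at most a logarithmic factor, apart from a term of parametric order. This holds at each small noise level. In terms of exponents we have the following.

**Theorem 3.2.** *Let $f$ be any Hölder continuous function for which $s=s_f$ is finite and (2.1) has a solution. Then $\kappa_1(f)\le v^\star$, with equality if $s^\star\le1$.*

## 3.2 Upper bound

From now on $s$ is admissible and (2.1) has a solution. Define

$$V(H,D)=\frac{H+(d-D)/\pi}{2H+d-(D-d/\beta)_+},\qquad v_\beta=\inf_{\mathcal K}V,$$

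where

$$\mathcal K=\{(H,D):\ 0\le D\le d,\ \ H+(d-D)t\ge s(t)\text{ for all }t\ge0\}.$$

The set $\mathcal K$ describes when $2^{jD}$ wavelets of level $j$ and height $2^{-jH}$ fit into a ball of the Besov domain. We also need

$$H^\circ(D)=\max_{0\le t\le1/p^\star}\{s(t)-(d-D)t\}.$$

**Lemma 3.3.**

(i) *If $0\le D\le d$ and $H\ge H^\circ(D)$, then $V(H,D)\ge v_\beta$. In particular, $v_\beta\le s^\star/(2s^\star+d/\beta)$.*

(ii) *The infimum $v_\beta$ is attained at a point $(H^\circ(D),D)\in\mathcal K$ with $D\le D^\star$.*

(iii) *We have $v_\beta\ge v^\star$, with equality if and only if $\beta D^\star\le d$.*

The proof is in Section 6.1.

**Theorem 3.4.** *Assume that $s^\star\le1$. For every $\beta\ge1$ and small $\varepsilon$,*

$$\sup_{f\in\mathcal M(s,r)}R_\varepsilon(f)\le C(\log\tfrac1\varepsilon)^C\varepsilon^{2v_\beta}.$$

*The estimator depends on $f,\beta,\eta,\varepsilon$, and not on $s,r,\pi$. Moreover, $\kappa_\beta(f)\ge v_\beta$ for every $f\in\mathcal M(s)$.*

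## 3.3 Lower bound

**Theorem 3.5.** *Let $\beta\ge1$.*

(i) *For small $\varepsilon$, $\ \sup_{f\in\mathcal M(s,r)}R_\varepsilon(f)\ge c\,\varepsilon^{2v_\beta}$.*

(ii) *If $s(0)\le1$, then $\kappa_\beta(f)\le v_\beta$ for quasi-all $f\in\mathcal M(s)$. Hence, if $s^\star\le1$, then $\kappa_\beta(f)=v_\beta$ for quasi-all $f\in\mathcal M(s)$.*

**Remark 3.6.** An upper bound on $\kappa_\beta(f)$ is a lower bound on the risk along a sequence of noise levels. This reflects the fact that $s_f$ may be determined by a sparse sequence of scales. We have not optimised the logarithms, and we do not claim that $v_\beta$ is attained when $s^\star>1$.

## 3.4 Rates under the Frisch–Parisi conjecture

**Theorem 3.7.** *Assume that $s'(\infty)<d$ and $\pi\ge p_c+2$.*

(i) *Every $f$ with $s_f=s$ satisfies*
$$\kappa_1(f)\le\inf_H\frac{H+(d-d_f(H))/\pi}{2H+d},$$
*whether or not it obeys the multifractal formalism.*

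(ii) *Suppose also that $s^\star\le1$, and let $\beta\ge1$. Quasi-all $f\in\mathcal M(s)$ have the spectrum (2.2) on $[s(0),d/p_c]$ and satisfy*
$$\kappa_\beta(f)=\min_{s(0)\le H\le d/p_c}\ \min_{0\le D\le d(H)}\frac{H+(d-D)/\pi}{2H+d-(D-d/\beta)_+}.\tag{3.1}$$
*If $H^\star$ is the smallest minimiser of (1.2) on this interval, then $d(H^\star)=D^\star$. The exponent (3.1) exceeds $v^\star$ if and only if $\beta\,d(H^\star)>d$.*

Part (i) turns an observation of [7, Remark 3.11] into a lower bound for each individual signal.

# 4 Examples and applications

## 4.1 Monofractal and lacunary domains

Let $s(t)=H+(d-D)t$ with $0<D\le d$, and suppose that $\pi\ge2$ and $s^\star\le1$. This is the Besov domain of a lacunary wavelet series [10], and $D=d$ is the monofractal case. Here $D^\star=D$, and $H^\circ=H$ on $[0,D]$.

For $\beta\le d/D$ we have $v_\beta=v^\star$. For $\beta>d/D$, the function $V(H,\cdot)$ decreases on $[0,d/\beta]$ and is monotone on $[d/\beta,D]$. Therefore

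$$v_\beta=\begin{cases}\dfrac{H+(d-D)/\pi}{2H+d-D+d/\beta}&\text{if }\pi\le2+\dfrac d{\beta H},\\[3mm]\dfrac{H+d(1-1/\beta)/\pi}{2H+d}&\text{if }\pi\ge2+\dfrac d{\beta H}.\end{cases}$$

For $\beta>1$, the exponent depends on the loss even in the monofractal case, unlike (1.2).

## 4.2 Besov balls

The space $B^{s_0}_{p_0,\infty}$, with $d/p_0<s_0\le1$, corresponds to $s(t)=s_0-d(1/p_0-t)_+$. Let $\pi\ge2$. In the dense zone $p^\star<p_0$ we have $D^\star=d$, and every $\beta>1$ improves the exponent. In the sparse and critical zones we have $D^\star=0$, and no $\beta$ does.

A threshold $d/D^\star$ strictly between $1$ and $\infty$ requires $0<s'(1/p^\star)<d$. It therefore never occurs on a single Besov ball, and only appears in the multifractal setting of [7].

## 4.3 Cascades

Let $\mu$ be the binomial measure on $[0,1]$ with positive weights $m_0\ne m_1$, $m_0+m_1=1$. We make its distribution function periodic by setting

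$$f(x)=\mu((-\infty,4x])-\mu((-\infty,4x-2]),\qquad0\le x\le1.$$

The structure function of $f$ has exponent $s(1/p)=\big(1-\log_2(m_0^p+m_1^p)\big)/p$, and $f\in\mathcal M(s)$.

**Proposition 4.1.** *For $\pi=2$ and $\beta\ge1$, the risk $R_\varepsilon(f)$ equals $\varepsilon^{1-q/2}$ up to logarithms, where $q\in(0,1)$ solves*

$$s(1/q)+(\beta-1)s(1/2)=1/q-1/2.$$

For $\beta=1$ this is (2.1), so $\kappa_1(f)=v^\star$. The exponent then increases strictly with $\beta$. On the other hand, $s(0)<1$ and $D^\star<1$. By Theorem 3.5, quasi-all functions of the same domain have exponent at most $v^\star$ as long as $\beta\le1/D^\star$. For $\beta>1$, the spatial arrangement of the singularities therefore matters.

## 4.4 Losses with $\pi<2$

The condition $\pi\ge2$ in Theorem 3.2 is sharp.

**Proposition 4.2.** *Let $d=1$ and $1\le\pi<2$. There is a Hölder continuous $f$ such that $s=s_f$ has $s^\star=1/2$ and $v^\star=1/4$, whereas $\kappa_1(f)>1/4$.*

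The function carries narrow spikes that are cheap in $L^\pi$ and visible in $L^2$. They act as landmarks, and reveal the position of features that lie below the noise level.

# 5 Proofs

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, never depend on $\varepsilon$, on the scales or on the diffeomorphisms. We write $e=e_f$ and $\ell=2^{-j}$. For a dyadic cube $Q$, we put $\Lambda_j(Q)=\{\lambda\in\Lambda_j:x_\lambda\in Q\}$.

## 5.1 Preliminaries

Splitting an increment into $n$ equal steps gives

$$e(x,h,n\delta)\le n\,e(x,h+n\delta,\delta).\tag{5.1}$$

Let $0<\delta\le h$ and let $M\ge1$ be an integer. Covering $B(0,2M)$ by finitely many unit balls $B(y_k,1)$, we get $e(x,Mh,M\delta)\le M\sum_ke(x+hy_k,h,\delta)$. Hence

$$\|e(\cdot,Mh,M\delta)\wedge\varepsilon\|_\pi\le C_M\|e(\cdot,h,\delta)\wedge\varepsilon\|_\pi.\tag{5.2}$$

**A hypercube of diffeomorphisms.** Fix a smooth function $\zeta$ with values in $[0,1]$, equal to $1$ on $B(0,1)$ and compactly supported in the open ball $B(0,2)$. The next lemma is Assouad's argument [15] in our setting.

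**Lemma 5.1.** *There is $c_0=c_0(d,\beta,\eta)\in(0,1]$ with the following property. Let $0<h\le1/4$, let the points $x_i\in\mathbb T$ be at mutual distance at least $4h$, and let $|z_i|\le c_0h^\beta$. Define, on $\mathbb T$,*

$$\phi_i(y)=y+z_i\,\zeta\big((y-x_i)/h\big),\qquad g_i=f\circ\phi_i-f.$$

*If $\|g_i\|_2\le\varepsilon$ for all $i$, then $R_\varepsilon(f)^\pi\ge2^{-\pi-2}\sum_i\|g_i\|_\pi^\pi$.*

*Proof.* For a vector $\omega$ of zeros and ones, let $u_\omega=\sum_i\omega_i(\phi_i-\mathrm{id})$. The summands are supported in the disjoint balls $B_i=B(x_i,2h)$, so $\|\nabla^ku_\omega\|_\infty\le Cc_0h^{\beta-k}$ for $k\le m+1$. By interpolation, $\mathrm{id}+u_\omega\in\Phi_\beta$ if $c_0$ is small. The corresponding signal is $f_\omega=f+\sum_i\omega_ig_i$.

Let $\omega$ and $\omega'$ differ only in coordinate $i$. The two laws of $Y_\varepsilon$ are within total variation distance $\mathbb P(|\mathcal N(0,1)|\le1/2)<1/2$. The event

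$$\|\widehat g-f_\omega\|_{L^\pi(B_i)}<\tfrac12\|g_i\|_\pi$$

is disjoint from its analogue for $\omega'$. The probabilities of their complements, under the respective laws, thus add up to at least $1/2$. It remains to average over $\omega$ and to sum over $i$. $\square$

**Cells.** Let $Q$ be a dyadic cube of side $h\le1$, with corner $x_Q$. Two elements of $\Phi_\beta$ lie in the same *$Q$-cell* if their displacements $u$ give the same integers $\lfloor h^{-\beta}\partial^\alpha u_k(x_Q)\rfloor$, for all $|\alpha|\le m$ and $k\le d$. There are at most $(3h^{-\beta})^C$ cells. If $\phi$ and $\chi$ are in the same cell, Taylor's formula gives

$$|\phi-\chi|+h\,|\nabla\phi-\nabla\chi|\le C_Mh^\beta\quad\text{on }B(x_Q,Mh).\tag{5.3}$$

When $\beta=1$, the bound on the gradients holds simply because they are bounded.

For $\lambda\in\Lambda_j$, $j\ge0$, and a large constant $C_0$, define the local oscillation

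$$a_\lambda(\phi)=\ell^{-d/2}\inf_{c\in\mathbb R}\int_{B_\lambda}|f-c|,\qquad B_\lambda=B(\phi(x_\lambda),C_0\ell).$$

**Lemma 5.2.** *Let $\phi\in\Phi_\beta$. Let $Q$ have side $h$, with $h^\beta\le\ell\le h$, and put $\rho=h^\beta/\ell$. There is a constant $C_1$ such that:*

(a) *$|\langle f\circ\phi,\psi_\lambda\rangle|\le C_1a_\lambda(\phi)$ for all $\lambda\in\Lambda_j$;*

(b) *$|\langle f\circ\phi-f\circ\chi,\psi_\lambda\rangle|\le C_1\rho\,a_\lambda(\phi)$ for all $\lambda\in\Lambda_j(Q)$ and all $\chi$ in the $Q$-cell of $\phi$;*

(c) *$\rho\,\|a(\phi)\|_{\ell^2(\Lambda_j(Q))}\lesssim e(\phi(x),Ch,h^\beta)$ for all $x\in Q$.*

*Proof.* We unfold the periodisation and regard $\psi_\lambda$ as a function on $\mathbb R^d$ supported in $B(x_\lambda,C\ell)$. It has mean zero, so for every constant $c$

$$\langle f\circ\phi,\psi_\lambda\rangle=\int(f-c)\,k_\phi,\qquad k_\phi=\frac{\psi_\lambda}{\det\nabla\phi}\circ\phi^{-1}.$$

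By (5.3), $|\chi(x_\lambda)-\phi(x_\lambda)|\lesssim\ell$. Thus $k_\phi$ and $k_\chi$ are supported in $B_\lambda$ when $C_0$ is large. Since $|k_\phi|\lesssim\ell^{-d/2}$, we obtain (a).

For $y\in B_\lambda$, the points $x=\phi^{-1}(y)$ and $x'=\chi^{-1}(y)$ are within $Ch$ of $x_Q$. By (5.3),

$$|x-x'|\le2|\chi(x')-\phi(x')|\lesssim h^\beta,$$

$$|\nabla\phi(x)-\nabla\chi(x')|\lesssim h^{\beta\min(1,\beta-1)}+h^{\beta-1}\lesssim h^{\beta-1}\le\rho.$$

As $|\nabla\psi_\lambda|\lesssim\ell^{-d/2-1}$, it follows that $|k_\phi-k_\chi|\lesssim\rho\,\ell^{-d/2}$. This gives (b).

Finally, by the Cauchy–Schwarz inequality,

$$a_\lambda(\phi)^2\lesssim\ell^{-d}\int_{|z|\le2C_0\ell}\int_{B_\lambda}|f(y+z)-f(y)|^2\,dy\,dz.$$

The balls $B_\lambda$, $\lambda\in\Lambda_j(Q)$, have bounded overlap and lie in $B(\phi(x),Ch)$. Hence $\|a(\phi)\|_{\ell^2(\Lambda_j(Q))}\lesssim e(\phi(x),Ch,2C_0\ell)$. Applying (5.1) with $n=\lceil2C_0/\rho\rceil$ proves (c). $\square$

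**Lemma 5.3.** *Assume that $\pi\ge2$, $s^\star\le1$ and*

$$\sup_{p\ge p^\star}\|f\|_{B^{s(1/p)}_{p,\infty}}\le r.\tag{5.4}$$

*Then, uniformly in $p\in[p^\star,\infty]$ and $\phi\in\Phi_\beta$,*

$$\|a(\phi)\|_{\ell^p(\Lambda_j)}\lesssim(j+1)^C\ell^{s(1/p)+d/2-d/p}.$$

*Proof.* Put $\sigma=s(1/p)$, and $c_\nu=2^{kd/2}|f_\nu|$ for $\nu\in\Lambda_k$. Then $\|c\|_{\ell^p(\Lambda_k)}\le r2^{-k(\sigma-d/p)}$. Write $\nu\sim\lambda$ when the support of $\psi_\nu$ meets $B_\lambda$. We bound the levels $k\le j$ of $f$ through their gradients, and the levels $k>j$ in $L^1$. This gives

$$\ell^{-d/2}a_\lambda(\phi)\lesssim\sum_{k\ge0}A_{k,\lambda},\qquad A_{k,\lambda}=\min\{2^{k-j},2^{(j-k)d}\}\sum_{\nu\in\Lambda_k,\ \nu\sim\lambda}c_\nu.$$

For $k\le j$, each $\lambda$ is related to $O(1)$ indices $\nu$, and each $\nu$ to $O(2^{(j-k)d})$ indices $\lambda$. Therefore

$$\|A_k\|_{\ell^p}\lesssim2^{-(j-k)(1-\sigma)}\ell^{\sigma-d/p}\le\ell^{\sigma-d/p}.$$

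For $k>j$, each $\lambda$ is related to $O(2^{(k-j)d})$ indices $\nu$, and each $\nu$ to $O(1)$ indices $\lambda$. By Jensen's inequality if $p\ge1$, and by subadditivity if $p<1$,

$$\|A_k\|_{\ell^p}\lesssim2^{-(k-j)(\sigma-d(1/p-1)_+)}\ell^{\sigma-d/p}.$$

Since $p\ge p^\star$ and $\pi\ge2$, we have $\sigma\ge d(1/p-1/2)$. Hence $\sigma-d(1/p-1)_+\ge\min\{s(0),d/2\}$. We conclude by summing over $k$, using the triangle inequality for $\|\cdot\|_{\ell^p}^{\min(1,p^\star)}$. $\square$

## 5.2 The estimator

We use a minimum distance rule, in the manner of Nemirovski [12] and Yatracos [17]. The point specific to our problem is the choice of test functions.

**Step 1: Construction.** Let

$$J=\lceil(\log\tfrac1\varepsilon)^2\rceil,\qquad\tau=\varepsilon J,\qquad\Theta=\{2^{-k}:0\le k\le dJ\}.$$

The letter $L$ will denote any quantity of the form $CJ^C$. Take integers $0\le j\le J$ and $j/\beta\le i\le j$, a dyadic cube $Q$ of side $2^{-i}$, two $Q$-cells $\mathcal C,\mathcal C'$, and $\theta\in\Theta$. To these we attach the set

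$$S=\big\{\lambda\in\Lambda_j(Q):\ \langle f\circ\chi-f\circ\chi',\psi_\lambda\rangle\ge\theta/2\ \text{ for all }\chi\in\mathcal C,\ \chi'\in\mathcal C'\big\}.\tag{5.5}$$

Let $\mathcal W$ consist of the wavelets of level at most $J$, together with the unit vectors $\Psi_S=|S|^{-1/2}\sum_{\lambda\in S}\psi_\lambda$ for all nonempty sets (5.5). Then $|\mathcal W|\le2^{CJ}$. Put

$$\Delta(\chi)=\max_{\Psi\in\mathcal W}|Y_\varepsilon(\Psi)-\langle f\circ\chi,\Psi\rangle|.$$

In a fixed sequence that is dense in $\Phi_\beta$ for the uniform distance, let $\widehat\phi$ be the first term with $\Delta(\widehat\phi)\le\inf\Delta+\varepsilon$. The estimator is $f\circ\widehat\phi$.

From here on, $g=f\circ\widehat\phi-f\circ\phi$ denotes the error. For small $\varepsilon$, the event $\mathcal A=\{\max_{\mathcal W}|\xi|\le J/3\}$ satisfies $\mathbb P(\mathcal A^c)\le e^{-J^2/20}$. Since $\|g\|_\infty\le2\|f\|_\infty$, its complement contributes $o(\varepsilon)$ to the risk. On $\mathcal A$,

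$$|\langle g,\Psi\rangle|\le2\Delta(\phi)+\varepsilon\le\tau\qquad\text{for all }\Psi\in\mathcal W.\tag{5.6}$$

**Step 2: The large coefficients of the error.** Put $b_\lambda=a_\lambda(\phi)+a_\lambda(\widehat\phi)$ and $\rho_i=2^{j-i\beta}$.

**Proposition 5.4.** *On $\mathcal A$, for $0\le j\le J$ and $\theta\in\Theta$, the set $E=\{\lambda\in\Lambda_j:|g_\lambda|\ge\theta\}$ can be partitioned into sets $E_{i,Q}\subset\Lambda_j(Q)$, where $j/\beta\le i\le j$ and $Q$ has side $2^{-i}$, such that*

$$\theta\lesssim\rho_ib_\lambda\quad\text{for }\lambda\in E_{i,Q},\qquad\theta^2|E_{i,Q}|\lesssim\tau^2.\tag{5.7}$$

*Proof.* Let $i_0=\lceil j/\beta\rceil$, so that $2^{-\beta}<\rho_{i_0}\le1$. For $\lambda\in E$, let $i(\lambda)$ be the least $i\in[i_0,j]$ with $C_1\rho_ib_\lambda\le\theta/2$. If there is none, let $i(\lambda)=j$. Define

$$E_{i,Q}=\{\lambda\in E\cap\Lambda_j(Q):i(\lambda)=i\}.$$

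The first inequality of (5.7) follows from Lemma 5.2(a) if $i=i_0$, and from $C_1\rho_{i-1}b_\lambda>\theta/2$ if $i>i_0$.

If $E\ne\emptyset$, then $\theta\le\tau$ by (5.6). This gives the second inequality for $i=j$, since then $|E_{i,Q}|\le2^d$.

Now let $i<j$. Let $S$ be the set (5.5) for which $\mathcal C$ and $\mathcal C'$ are the $Q$-cells of $\widehat\phi$ and $\phi$. If $\lambda\in E_{i,Q}$ and $g_\lambda\ge\theta$, Lemma 5.2(b) shows that, for all $\chi\in\mathcal C$ and $\chi'\in\mathcal C'$,

$$\langle f\circ\chi-f\circ\chi',\psi_\lambda\rangle\ge\theta-C_1\rho_ib_\lambda\ge\theta/2.$$

So $\lambda\in S$. Also, $g_\lambda\ge\theta/2$ for every $\lambda\in S$. If $S$ is nonempty, (5.6) gives $\tau\ge\langle g,\Psi_S\rangle\ge|S|^{1/2}\theta/2$. Negative coefficients are treated by exchanging the two cells. Thus $\theta^2|E_{i,Q}|\le8\tau^2$. $\square$

**Step 3: Reduction.** Let $f$ be Hölder continuous. The $L^\pi$ norm of level $j$ of $g$ is at most $C\ell^{d/\pi-d/2}\|(g_\lambda)\|_{\ell^\pi(\Lambda_j)}$. Level $-1$ contributes at most $\tau$. The levels above $J$, and the coefficients smaller than $2^{-dJ}$, contribute $O(2^{-cJ})=o(\varepsilon)$. Sorting the other coefficients by dyadic size, we obtain on $\mathcal A$

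$$\|g\|_\pi\le L\Big(\varepsilon+\max_{j,\theta,i}X\Big),\qquad X=\ell^{d/\pi-d/2}\,\theta N^{1/\pi},\qquad N=\sum_Q|E_{i,Q}|.\tag{5.8}$$

## 5.3 Proof of Theorem 3.1

**Step 1: Lower bound.** Fix $0<h\le1$, and put $h'=h/4$, $\delta=c_0(h')^\beta$ and $n=\lfloor1/h\rfloor$. We apply Lemma 5.1, with radius $h'$, to the $n^d$ points $x_i$ of the lattice $x+n^{-1}\mathbb Z^d$ in $\mathbb T$.

The norm $\|g_i\|_2$ is continuous in $z_i$ and vanishes at $z_i=0$. Its maximum over $|z_i|\le\delta$ is at least $e(x_i,h',\delta)$, because $\phi_i$ is a translation on $B(x_i,h')$. We may therefore choose $z_i$ so that $\|g_i\|_2=e(x_i,h',\delta)\wedge\varepsilon$.

Since $\pi\ge2$ and $g_i$ is supported in $B(x_i,2h')$, Hölder's inequality gives

$$R_\varepsilon(f)^\pi\gtrsim h^{d(1-\pi/2)}\sum_i\big(e(x_i,h',\delta)\wedge\varepsilon\big)^\pi.$$

Averaging over $x$ yields $R_\varepsilon(f)\gtrsim h^{-d/2}\|e(\cdot,h',\delta)\wedge\varepsilon\|_\pi$. Part (i) follows from (5.2).

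**Step 2: Upper bound.** Fix $j,\theta,i$ and put $h=2^{-i}$. The number $|E_{i,Q}|$ is an integer and $\pi\ge2$. By (5.7) and Lemma 5.2(c), for every $x\in Q$,

$$\theta^\pi|E_{i,Q}|\le\big(\theta^2|E_{i,Q}|\big)^{\pi/2}\lesssim\sum_{\chi\in\{\phi,\widehat\phi\}}\big(e(\chi(x),Ch,h^\beta)\wedge\tau\big)^\pi.$$

We average over $x\in Q$, sum over $Q$, change variables and use (5.2). The result is

$$X^\pi\lesssim(h/\ell)^{d(\pi/2-1)}\,\Omega_\tau(f)^\pi.$$

The first factor equals $1$ if $\pi=2$. It also equals $1$ if $\beta=1$, since then $i=j$. As $\Omega_\tau\le J\Omega_\varepsilon$, the bound in (ii) follows from (5.8).

**Step 3: Thresholding.** Let $\beta=1$, and consider

$$\widehat g=\sum_{j\le J}\sum_{\lambda\in\Lambda_j}Y_\varepsilon(\psi_\lambda)\,1_{\{|Y_\varepsilon(\psi_\lambda)|\ge\tau\}}\,\psi_\lambda.$$

On $\mathcal A$, its error on a coefficient of level at most $J$ is bounded by $2(|\langle f\circ\phi,\psi_\lambda\rangle|\wedge\tau)$. By Lemma 5.2(a), (5.7) holds with $i=j$ and $b_\lambda=a_\lambda(\phi)$. So (5.8) and Step 2 apply.

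On $\mathcal A^c$, the loss is at most $C2^{dJ}(1+\max_{\mathcal W}|\xi|)$. By the Cauchy–Schwarz inequality, this contributes $o(\varepsilon)$ to the risk. $\square$

## 5.4 Proof of Theorem 3.4

**Step 1: Uniform bound.** We only use (5.4), which includes a uniform Hölder bound. Fix $j,\theta,i$ with $N\ge1$ in (5.8), and write $\rho=\rho_i\le1$. Choose $D\in[0,d]$ with $\ell^{-D}\le N\le2^d\ell^{-D}$, and put $H=H^\circ(D)$.

By the first inequality of (5.7) and Lemma 5.3, for every $p\ge p^\star$,

$$\theta N^{1/p}\le L\rho\,\ell^{s(1/p)+d/2-d/p}.$$

Optimising in $p$ gives

$$\theta\le L\rho\,\ell^{H+d/2}.\tag{5.9}$$

There are $(\rho\ell)^{-d/\beta}$ cubes $Q$. The second inequality of (5.7) thus gives $\theta^2N\lesssim\tau^2(\rho\ell)^{-d/\beta}$. Together with $\theta\le\tau$, this yields

$$\theta^2\lesssim\tau^2\rho^{-d/\beta}\ell^{(D-d/\beta)_+}.\tag{5.10}$$

Let $v=v_\beta$, which is less than $1/2$. We raise (5.9) to the power $1-2v$ and (5.10) to the power $v$, and multiply. This gives

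$$X\le L\,\tau^{2v}\,\rho^{\,1-2v-vd/\beta}\;\ell^{\,H+(d-D)/\pi-v\,(2H+d-(D-d/\beta)_+)}.$$

By Lemma 3.3(i), the exponent of $\ell$ is nonnegative. By the same lemma and $s^\star\le1$, we have $v\le1/(2+d/\beta)$, so the exponent of $\rho$ is nonnegative too. Hence $X\le L\tau^{2v}$, and (5.8) gives the stated bound.

**Step 2: Functions of $\mathcal M(s)$.** Let $f\in\mathcal M(s)$ and $0<\delta<s(0)$. The admissible function $s-\delta$ has a larger $p^\star$ and a smaller $s^\star$ than $s$.

Condition (5.4) holds for $s-\delta$ and some $r$. Indeed, if $0\le1/p-1/p'\le\delta/(2d)$, Hölder's inequality bounds the norm of $B^{s(1/p)-\delta}_{p,\infty}$ by a constant times that of $B^{s(1/p')-\delta/2}_{p',\infty}$. Finitely many values of $p'$ cover the range $p\ge p^\star$. So $\kappa_\beta(f)\ge v_\beta(s-\delta)$.

If $(H,D)\in\mathcal K(s-\delta)$, then $(H+\delta,D)\in\mathcal K(s)$ and $V(H+\delta,D)\le V(H,D)+\beta\delta/d$. Thus $v_\beta(s-\delta)\ge v_\beta(s)-\beta\delta/d$, and we let $\delta\to0$. $\square$

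## 5.5 Proof of Theorem 3.2

Let $0<v<\min\{\kappa_1(f),1/2\}$ and $p=\pi(1-2v)$. The risk is bounded, so $R_\varepsilon(f)\lesssim\varepsilon^{2v}$ for all $\varepsilon>0$.

By Lemma 5.2(a) and (c), with $\phi=\mathrm{id}$ and $h=\ell$, we have $|f_\lambda|\lesssim e(x,C\ell,\ell)$ on the dyadic cube of $\lambda$. By (5.2) and Theorem 3.1(i),

$$\ell^{d(1-\pi/2)}\varepsilon^\pi\,\mathrm{Card}\{\lambda\in\Lambda_j:|f_\lambda|\ge\varepsilon\}\lesssim\Omega_\varepsilon(f)^\pi\lesssim\varepsilon^{\pi-p}.$$

We sum this over the dyadic values of $\varepsilon$ between $\ell^{d\pi/(2p)}$ and $\|f\|_2$, and bound the smaller coefficients by this lower value. We obtain

$$\sum_{\lambda\in\Lambda_j}|f_\lambda|^p\lesssim(j+1)\,\ell^{d(\pi/2-1)}.$$

Thus $s_f(1/p)\ge\frac d2(\pi/p-1)$. It follows that $p\ge p^\star$, that is, $v\le v^\star$. This proves $\kappa_1(f)\le v^\star$.

When $s^\star\le1$, Theorem 3.4 and Lemma 3.3(iii) give the reverse inequality. $\square$

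## 5.6 Proof of Theorem 3.5

**Step 1: A building block.** Let $(H,D)\in\mathcal K$ satisfy $V(H,D)=v_\beta$. Let $f_0$ be a continuous function that is constant on a ball $U$. For large $j$, put $h=M\ell^{1/\beta}$, where $M\ge4$ is a large constant. We can choose positive integers

$$K\asymp\ell^{-\min(D,d/\beta)},\qquad N\asymp\ell^{-(D-d/\beta)_+},\qquad KN\le\ell^{-D},$$

with the following two properties:

- the ball $U$ contains $K$ disjoint balls $B(x_i,2h)$;
- each $B(x_i,h/2)$ contains the supports of $N$ wavelets of level $j$, all of one type and at mutual distance at least $3\ell$.

The second property can be met because $(h/\ell)^d=M^d\ell^{-(d-d/\beta)}$ and $D\le d$.

Let $w_{j,i}$ be $\ell^{H+d/2}$ times the sum of the wavelets in the $i$-th ball, and let $w_j=\sum_iw_{j,i}$. For every $p$,

$$\|w_j\|_{B^{s(1/p)}_{p,\infty}}\le\ell^{H+(d-D)/p-s(1/p)}\le1.$$

Hence $w_j\in\mathcal M(s,1)$, and $w_j\to0$ in $\mathcal M(s)$.

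Apply Lemma 5.1 to $f=f_0+w_j$, with all $z_i$ equal to $z=(c_0\ell,0,\dots,0)$. The map $\phi_i$ preserves $B(x_i,2h)$, moves points by at most $h/4$, and is the translation by $z$ on $B(x_i,h)$. Therefore

$$g_i=w_{j,i}(\cdot+z)-w_{j,i}.$$

This is a sum of $N$ disjointly supported rescaled copies of one function. That function is nonzero, since a compactly supported wavelet is not periodic. So $\|g_i\|_q^q\asymp N\ell^{qH+d}$ for $q\in\{2,\pi\}$. Put

$$\varepsilon_j=2\|g_i\|_2\asymp\ell^{(2H+d-(D-d/\beta)_+)/2}.$$

For $\varepsilon\ge\varepsilon_j$, Lemma 5.1 gives

$$R_\varepsilon(f)\gtrsim(KN)^{1/\pi}\ell^{H+d/\pi}\asymp\ell^{H+(d-D)/\pi}\asymp\varepsilon_j^{2v_\beta}.\tag{5.11}$$

The norms of the $g_i$ depend continuously on $f$ for the uniform distance. So (5.11) persists, with a constant independent of $j$, on some uniform neighbourhood of $f_0+w_j$.

Part (i) follows by taking $f=rw_j$, where $j$ is the least integer with $r\varepsilon_j\le\varepsilon$.

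**Step 2: Functions that are constant on a ball are dense in $\mathcal M(s)$.** Finite wavelet sums are dense, so let $f_1$ be one. For large $k$, expand $f_1$ on the periodised scaling functions $\psi^0(2^k\cdot-n)$, which sum to $1$.

Only $O(1)$ of these functions meet $B(0,2^{-k})$. As $f_1$ is Lipschitz, their coefficients differ from $f_1(0)$ by $O(2^{-k})$. Replacing these coefficients by $f_1(0)$ produces a function $f_0$ that is constant on $B(0,2^{-k})$.

The difference $f_0-f_1$ has no wavelet coefficient at the levels $j\ge k$. At each level $j<k$ it has $O(1)$ nonzero coefficients, of size $O(2^{-k-jd/2})$. Since $s(1/p)-d/p\le s(0)\le1$,

$$\|f_0-f_1\|_{B^{s(1/p)-1/n}_{p,\infty}}\le C_p2^{-k/n},$$

which tends to $0$ as $k\to\infty$.

**Step 3: The Baire argument.** We follow the pattern of Jaffard's saturation argument [9]. Let $\mathcal O_n$ be the interior, in $\mathcal M(s)$, of the set of $f$ such that $R_\varepsilon(f)\ge\varepsilon^{2v_\beta+1/n}$ for some $\varepsilon<1/n$.

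The topology of $\mathcal M(s)$ is finer than the uniform one. By Step 1, if $f_0\in\mathcal M(s)$ is constant on a ball, then $f_0+w_j\in\mathcal O_n$ for large $j$, and $f_0+w_j\to f_0$. By Step 2, $\mathcal O_n$ is dense. Every $f\in\bigcap_n\mathcal O_n$ has $\kappa_\beta(f)\le v_\beta$. The last assertion of (ii) follows from Theorem 3.4. $\square$

## 5.7 Proof of Theorem 3.7

The condition $\pi\ge p_c+2$ is equivalent to $p^\star\ge p_c$. We have $1-2v^\star=p^\star/\pi$ and $(1-2v^\star)s^\star=dv^\star$. Hence, for all $H$ and $D$,

$$H+\frac{d-D}\pi-v^\star(2H+d)=(1-2v^\star)\Big(H+\frac{d-D}{p^\star}-s^\star\Big).\tag{5.12}$$

By Proposition 2.2, the right side is nonnegative for $D=d_f(H)$. Part (i) then follows from Theorem 3.2.

For (ii), observe that $D\le d(H)$ means that $H+(d-D)t\ge s(t)$ for all $t\in[0,1/p_c]$. Also $d(H)\le p_cH\le d$ on the interval considered. Every pair in (3.1) therefore satisfies the hypothesis of Lemma 3.3(i). The minimiser of Lemma 3.3(ii) is such a pair, because $s(0)\le H^\circ(D)\le s^\star\le d/p_c$. So the right side of (3.1) equals $v_\beta$, and (3.1) follows from Theorem 3.5 and Proposition 2.2.

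Put $H^\star=s^\star-(d-D^\star)/p^\star$. By concavity $(H^\star,D^\star)\in\mathcal K$, so $d(H^\star)\ge D^\star$. Taking $p=p^\star$ in (2.2) gives equality, and by (5.12), $H^\star$ minimises (1.2).

For any minimiser $H$, the line $t\mapsto H+(d-d(H))t$ lies above $s$ on $[0,1/p^\star]$ and, by (5.12), touches it at $1/p^\star$. Its slope is thus at most $s'(1/p^\star)$, which gives $H\ge H^\star$. The last assertion is Lemma 3.3(iii). $\square$

# 6 Appendix

## 6.1 Proof of Lemma 3.3

The function $H^\circ$ is continuous and positive. Let

$$v=\min_{0\le D\le d}V(H^\circ(D),D).$$

Taking $D=d$ gives $v\le s^\star/(2s^\star+d/\beta)<1/2$. Because $v<1/2$, the inequality $V(H,D)\ge v$ is preserved when $H$ increases. It therefore holds whenever $H\ge H^\circ(D)$, and in particular on $\mathcal K$.

The concave function $t\mapsto s(t)-(d-D)t$ has left derivative $D-D^\star$ at $1/p^\star$. For $D\ge D^\star$, its maximum on $[0,1/p^\star]$ is at the right endpoint. In that case $2H^\circ(D)+d=(2D+d(\pi-2))/p^\star$, and the algebraic identity (5.12) gives

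$$V(H^\circ(D),D)=v^\star\Big(1-\frac{p^\star(D-d/\beta)_+}{2D+d(\pi-2)}\Big)^{-1}.$$

This is nondecreasing in $D$, since $\pi\ge2$. So $v$ is attained at some $D\le D^\star$. For such $D$, the concave function above is nonincreasing beyond $1/p^\star$, and hence $(H^\circ(D),D)\in\mathcal K$. Thus $v=v_\beta$, which proves (i) and (ii).

By (5.12), $V(H^\circ(D),D)\ge v^\star$. Equality holds exactly when $D\le d/\beta$ and $H^\circ(D)=s^\star-(d-D)/p^\star$. The latter condition is equivalent to $D\ge D^\star$. This proves (iii). $\square$

## 6.2 Proof of Proposition 4.1

Put $\sigma=s(1/2)$, so that $m_0^2+m_1^2=2^{1-2\sigma}$. For a dyadic interval $I$ of length $2^{-n}$ and for $k\ge n$,

$$2^{-k}\sum_{I'\subset I,\ |I'|=2^{-k}}\mu(I')^2=\mu(I)^2\,2^{-n}\,2^{-2\sigma(k-n)}.\tag{6.1}$$

Let $h$ be small. Choose $n\le k$ with $2^{-n}\asymp h$ and $2^{-k}\asymp h^\beta$, such that $2^{-n}\le h/2$ and $2^{-k}\le h^\beta$. Then (6.1) is of order $Z_I^2$, where

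$$Z_I=\mu(I)\,|I|^{1/2+(\beta-1)\sigma}.$$

Up to sign, a short increment of $f$ is the $\mu$-mass of an interval. Covering that interval by $O(1)$ intervals $I'$ shows that $e(x,h,h^\beta)\lesssim\sum Z_I$. The sum runs over the $O(1)$ intervals $I$ of generation $n$ within distance $Ch$ of $4x$ or $4x-2$ (modulo $4$).

Conversely, let $4x\in I$. Each $I'\subset I$ is contained in $[4y,4y+4h^\beta]$ for a set of $y\in B(x,h)$ of measure at least $h^\beta/2$. So $e(x,h,h^\beta)\gtrsim Z_I$. The values of $h$ that are not small contribute $O(\varepsilon)$ to $\Omega_\varepsilon(f)$. Therefore

$$\Omega_\varepsilon(f)^2\asymp\sup_n\sum_{|I|=2^{-n}}(Z_I\wedge\varepsilon)^2.$$

The equation defining $q$ says that $Z_I^q$ is the sum of the same quantity over the two halves of $I$. Hence the sum above is at most $\varepsilon^{2-q}\sum Z_I^q=\varepsilon^{2-q}$.

The maximal intervals with $Z_I\le\varepsilon$ form a partition of $[0,1]$. They satisfy $Z_I\asymp\varepsilon$ and $\sum Z_I^q=1$, so their number is of order $\varepsilon^{-q}$. They belong to $O(\log\frac1\varepsilon)$ generations, and so $\Omega_\varepsilon(f)^2\gtrsim\varepsilon^{2-q}/\log\frac1\varepsilon$. Theorem 3.1 completes the proof. $\square$

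## 6.3 Proof of Proposition 4.2

**Step 1: Construction.** Let $p=\pi/2<1$, and let $\gamma>0$ be small. For $n\ge n_0$, with $n_0$ large, put

$$w_n=2^{-16n},\qquad\delta_n=w_n^{3/4+2\gamma},\qquad r_n=w_n^{3/4+\gamma}.$$

Thus $w_n\ll\delta_n\ll r_n$. Choose disjoint intervals $I_n\subset[0,1/4]$ with lengths of order $n^{-2}$. With $T(x)=(1-|x|)_+$, define the spikes and the troughs of generation $n$ by

$$F_n(x)=w_n^{1/4}\sum_kT\Big(\frac{x-k\delta_n}{w_n}\Big),\qquad G_n(x)=-r_n^{1/2}\sum_kT\Big(\frac{x-2kr_n}{r_n}\Big).$$

Only the terms supported in $I_n$ are kept. Let $F=\sum F_n$, $G=\sum G_n$ and $f=F+G$. Then $G\in C^{1/2}$ and $f\in C^{1/4}$.

**Step 2: The scaling function.** Let $\phi\in\Phi_1$. We count the wavelets that meet a spike of $F_n\circ\phi$. Their coefficients are bounded through the slope $O(w_n^{-3/4})$ if $\ell\le w_n$, and through the mass $O(w_n^{5/4})$ of a spike otherwise. This gives

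$$\ell^{1/p-1/2}\big\|(\langle F_n\circ\phi,\psi_\lambda\rangle)\big\|_{\ell^p(\Lambda_j)}\lesssim\begin{cases}(w_n/\delta_n)^{1/p}\,w_n^{-3/4}\ell&\text{if }\ell\le w_n,\\(\ell/\delta_n)^{1/p}\,w_n^{5/4}/\ell&\text{if }w_n\le\ell\le\delta_n,\\w_n^{5/4}/\delta_n&\text{if }\ell\ge\delta_n.\end{cases}$$

Hence, for $1/2\le\sigma<1$,

$$\|F_n\circ\phi\|_{B^\sigma_{p,\infty}}\lesssim w_n^{1/4-\sigma}(w_n/\delta_n)^{1/p}+w_n^{5/4}\delta_n^{-1-\sigma}.$$

At $\gamma=0$ and $\sigma=1/2$, the two terms are powers of $w_n$ with exponents $(1/p-1)/4$ and $1/8$, both positive. We fix $\gamma>0$ small, and then $\sigma>1/2$ close to $1/2$, so that both exponents remain positive. We can also arrange that $r_n^{-1/2}\delta_n^{1-\sigma}$ is a positive power of $w_n$, since its exponent at $\sigma=1/2$ is $\gamma/2$.

Summing over $n$ shows that $F\circ\phi$ is bounded in $B^\sigma_{p,\infty}$, uniformly in $\phi\in\Phi_1$.

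On the other hand, $\|G(\cdot+r_n)-G\|_1\gtrsim n^{-2}r_n^{1/2}$. So $s_G(0)=s_G(1)=1/2$, and $s_G\equiv1/2$ by concavity and monotonicity. It follows that $s_f(1/p)=1/2$. Thus $p$ solves (2.1), with $s^\star=1/2$ and $v^\star=1/4$.

**Step 3: The visible spikes are matched.** We use the estimator of Section 5.2 and work on $\mathcal A$. The error $g$ is bounded in $C^{1/4}$, and $|g_\lambda|\le\tau$ up to level $J$. Summing $\min\{\tau2^{j/2},2^{-j/4}\}$ over the levels gives $\|g\|_\infty\le C_2\tau^{1/3}$.

Let $n_1$ be the largest $n$ with $w_n^{1/4}\ge8C_2\tau^{1/3}$, and put $y=w_{n_1}^{1/4}$. The increasing map $\chi=\widehat\phi\circ\phi^{-1}$ satisfies

$$\|f\circ\chi-f\|_\infty\le y/8,\qquad\|\chi-\mathrm{id}\|_\infty\le1/2.$$

Consider the finitely many spikes of generation at most $n_1$ in $[0,1/4]$. At their peaks, $f\ge y/2$. Outside their supports and the integer translates of these, $f\le y/16$. So $\chi$ sends each peak into one of these spikes, to a point where $f\ge3y/8$. The translates are excluded because $\|\chi-\mathrm{id}\|_\infty\le1/2$.

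Between two peaks there is a point where $f\le0$, and at its image $f\le y/8$. On the support of a spike, $f$ increases and then decreases, because $w_n^{-3/4}>r_n^{-1/2}$. Hence two peaks cannot be sent into the same spike. As $\chi$ preserves order, it sends each peak into its own spike.

Every point of $I_n$ is within $2\delta_n$ of a peak of generation $n$, and $\chi$ is $4$-Lipschitz. So $|\chi-\mathrm{id}|\lesssim\delta_n$ on $I_n$ for $n\le n_1$. By symmetry, the same holds for $\chi^{-1}$.

**Step 4: Conclusion.** By Step 3, for $n\le n_1$ the function $G_n\circ\widehat\phi-G_n\circ\phi$ is bounded by $Cr_n^{-1/2}\delta_n$. Its Lipschitz constant is $O(r_n^{-1/2})$. Its $C^\sigma$ norm is thus $O(r_n^{-1/2}\delta_n^{1-\sigma})$, which is summable in $n$.

For the remaining generations, $w_{n_1+1}\lesssim\tau^{4/3}$ gives $\sum_{n>n_1}\|G_n\|_\infty\lesssim\tau^{1/2+2\gamma/3}$. Combining these bounds with Step 2, we can write $g=g'+g''$ with

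$$\|g'\|_{B^\sigma_{p,\infty}}\lesssim1,\qquad\|g''\|_\infty\lesssim\tau^{1/2+2\gamma/3}.$$

Up to level $J$ we have $|g_\lambda|\le(|g'_\lambda|\wedge\tau)+|g''_\lambda|$. Since $(|g'_\lambda|\wedge\tau)^\pi\le\tau^{\pi/2}|g'_\lambda|^p$, the $L^\pi$ norm of level $j$ of $g$ is at most a constant times

$$\min\big\{\tau\ell^{-1/2},\ \tau^{1/2}\ell^{(\sigma-1/2)/2}\big\}+\|g''\|_\infty.$$

Treating $\ell\ge\tau^{1/2}$ and $\ell<\tau^{1/2}$ separately, we see that this is $O(\tau^{1/2+c})$ for some $c\in(0,1/2)$. The levels above $J$ and the event $\mathcal A^c$ contribute $o(\varepsilon)$. Hence $R_\varepsilon(f)\le L\varepsilon^{1/2+c}$, and $\kappa_1(f)>1/4$. $\square$
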